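# Weight Decay and the Limits of Sparse Variable Creation in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Edelman, Goel, Kakade and Zhang showed that a bounded-norm Transformer can represent a sparse function of a length-$T$ context, and that its capacity grows only logarithmically with $T$. We ask how many samples it takes before norm minimization actually selects such a function. For wide depth-$L$ Transformers, we prove that the answer is $(1+D/L)^{\Theta(L)}$, where $D=\log T$ under their form of layer normalization and $D=\sqrt{\log T}$ without normalization. A minimum-norm Transformer of logarithmic depth therefore needs $T^{\Omega(1)}$ samples to learn to copy one input bit. Removing normalization raises the capacity of a norm ball from singly to doubly exponential in the squared norm, yet it *lowers* the sample complexity to $\exp(\Theta(\sqrt{\log T}))$. The lower bounds hold for every global minimizer, under one simple input distribution.

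## 1 Introduction

Self-attention can pick a few relevant tokens out of a long context. Edelman et al. (2022) gave this ability a statistical explanation, which they named *sparse variable creation*. Attention weights of norm $O(\log T)$ suffice to represent a sparse Boolean function. At fixed norms, the log-covering number of a Transformer class is logarithmic in $T$, at any depth. Together, these facts suggest that a preference for small weights is a preference for sparse functions.

However, their depth-$L$ bound raises the weight norms to the power $O(L)$, and the norms needed for a sparse function grow with $T$. The resulting guarantee is $(\log T)^{O(L)}$. This loss could come from the proof, or from the use of uniform convergence: a norm ball may contain bad networks that a regularized learner never chooses. We therefore study the learner itself: *how many samples does weight decay need before it creates a sparse variable?*

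We determine this number up to constants in the exponent. If tokens are normalized into a ball of radius $\rho\in[1,\infty]$, it is

$$\Big(1+\frac DL\Big)^{\Theta(L)},\qquad D=\max\Big\{\sqrt{\log T},\ \frac{\log T}{\rho}\Big\}.$$

At fixed depth this is $(\log T)^{\Theta(L)}$, so no analysis can remove the depth from the exponent. At large depth, no normalization radius gives a polylogarithmic sample complexity. Below the threshold, every minimum-norm network fits the training set while all but ignoring the relevant bit.

The role of normalization is unexpected. Edelman et al. use it to control capacity, and they remark that their bounds would worsen without it. We show that this worsening is unavoidable. But normalization also makes sparse variables far more expensive, and in deep networks this second effect dominates. In the table, "cost" is the sum of squared weight norms.

| Deep networks | Capacity at cost $R$ | Cost of a sparse variable | Sample complexity |
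|---|---|---|---|
| Normalized ($\rho=1$) | $\exp(\Theta(R))$ | $\Theta(\log T)$ | $T^{\Theta(1)}$ |
| Unnormalized ($\rho=\infty$) | $\exp(\Theta(e^{R/2}))$ | $\log\log T+O(1)$ | $\exp(\Theta(\sqrt{\log T}))$ |

### 1.1 Related work

**Capacity bounds for Transformers.** The upper bounds of Edelman et al. have been refined by Trauger and Tewari (2024), Li et al. (2026), and Sakai and Imaizumi (2026), among others. Some refinements remove the explicit dependence on $T$. Our results concern the dependence that enters through the norms, and they limit what any such bound can imply for sparse functions. Yang et al. (2026) and Dooley et al. (2026) bound the VC dimension by the number of parameters, whereas our networks are overparameterized.

The closest norm-based lower bounds we know are for feedforward networks (Bartlett et al., 2017; Golowich et al., 2018). They are singly exponential in depth at fixed norms, and they concern a whole class rather than the network a learner selects.

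**Failures of minimum-norm learning.** Ng (2004) showed that rotation-invariant learners need linearly many samples to find one relevant feature. That argument does not apply to attention, which is not invariant under rotations that mix positions. Comparing the norm of a memorizing solution with that of a generalizing one is an established idea. Sagawa et al. (2020) use it for linear models, and Varma et al. (2023) use it to explain a critical dataset size in grokking. We carry out this comparison over all weight settings of a deep Transformer.

**Sensitivity of attention.** Hahn (2020) showed that one token has influence $O(1/T)$ on a fixed Transformer, and Hahn and Rofin (2024) track the dependence on the norms. Lemma 4.2 is a version of their argument. Kim et al. (2021) showed that the Lipschitz constant of attention is unbounded as tokens grow. Our memorizing network compounds this effect across layers.

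## 2 Background and notation

Logarithms are natural. The constants $c,C,C_1,\ldots$ are absolute, and $C_s$ depends only on $s$. We take $T$ sufficiently large throughout. A function $f:\{0,1\}^T\to\{\pm1\}$ is *$s$-sparse* if it depends on at most $s$ bits. We write $b^{\oplus j}$ for $b$ with bit $j$ flipped.

**Transformers.** Fix any width $d\ge4T$ and distinct standard basis vectors $E_0,E_1,p_0,\dots,p_T$ of $\mathbb R^d$. A string $b$ is embedded as $x_t=(E_{b_t}+p_t)/2$ for $t=0,\ldots,T$. Position $0$ is the `[CLS]` token, with $b_0=0$. Each of $L\ge4$ layers has six $d\times d$ matrices and updates all positions in two steps:

$$x_\tau\leftarrow\Pi_\rho\Big(x_\tau+W_OW_V\sum_{t=0}^T\mathsf{softmax}_t\big(\langle W_Qx_\tau,W_Kx_t\rangle\big)\,x_t\Big),$$

$$x_\tau\leftarrow\Pi_\rho\big(x_\tau+W_2\,\mathsf{ReLU}(W_1x_\tau)\big).$$

The output is $F(b)=\langle w,x_0\rangle$. Here $\Pi_\rho$ is the projection onto the Euclidean ball of radius $\rho\ge1$, which is nonexpansive. The choice $\rho=1$ is the layer normalization of Edelman et al., and $\rho=\infty$ means no normalization. We include the residual connections and feedforward sublayers that they discuss as extensions of their basic layer.

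**Weight decay.** Fix a matrix norm with $\|W\|_F\le\|W\|\le\sum_{i,j}|W_{ij}|$. The *cost* of a network is $\|w\|_2^2+\sum_W\|W\|^2$, summed over all $6L$ matrices. The Frobenius norm gives ordinary weight decay. The $(2,1)$-norm used by Edelman et al. is also allowed.

An *interpolant* of a sample $(b^{(i)},y_i)_{i\le m}$ is a network with $y_iF(b^{(i)})\ge1$ for all $i$. If one exists, then by compactness one of minimum cost exists. We measure test error with a margin:

$$\mathrm{err}(F)=\Pr_b\big[f(b)F(b)<1/2\big].$$

The *sample complexity* $m_s(T,L,\rho)$ is the least $m_0$ with the following property. For every $m\ge m_0$, every input distribution and every $s$-sparse target, with probability at least $0.9$ over $m$ i.i.d. examples, every minimum-cost interpolant has error at most $0.1$.

**Focus and gain.** For layer $i$, put

$$a_i=\|W_O\|\|W_V\|,\qquad q_i=\|W_Q\|\|W_K\|,\qquad g_i=\|W_2\|\|W_1\|.$$

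Let $P_i=\prod_{j<i}(1+a_j)(1+g_j)$ and $P=P_{L+1}$. Tokens entering layer $i$ have norm at most $r_i=\min\{\rho,P_i\}$. Define the *focus* and the *gain* of the network by

$$\Phi=\sum_i q_ir_i^2,\qquad S=\sum_i r_i\sqrt{a_iq_i}.$$

Focus will limit the influence of a single token, and gain will limit capacity.

Finally, let $n=\lfloor(L-2)/2\rfloor\ge L/5$ and

$$\gamma(r)=2n\,(r^{1/n}-1).$$

This is the cost of multiplying one nonnegative coordinate by $r\ge1$ using $n$ equal feedforward steps.

## 3 The sample complexity of sparse variable creation

Let $D=\max\{\sqrt{\log T},(\log T)/\rho\}$ and $\Psi=(1+D/L)^L$.

**Theorem 3.1 (Sample complexity).** *For every $s\ge1$, $T\ge T_0(s)$, $\rho\in[1,\infty]$ and $4\le L\le e^D$,*

$$\Psi^{c}\ \le\ m_s(T,L,\rho)\ \le\ \Psi^{C_s}.$$

*The lower bound also holds for $L>e^D$.*

For $L\ge D$ we have $2^D\le\Psi\le e^D$, which gives the last column of the table.

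The lower bound uses a single distribution $\mathcal D$. The bit $b_1$ is a fair coin. Independently, each string draws its own bias $\theta$ uniformly from $[1/4,3/4]$, and then $b_2,\ldots,b_T$ are i.i.d. Bernoulli$(\theta)$.

**Theorem 3.2 (No sparse variable is created).** *Let $L\ge4$, $\rho\in[1,\infty]$ and $m\le\Psi^c$. With probability at least $1-6\Psi^{-c}$, a sample of $m$ strings from $\mathcal D$ has the following property. Every labeling has an interpolant, and every minimum-cost interpolant satisfies*

$$|F(b)-F(b^{\oplus j})|\le T^{-1/2}\qquad\text{for all }b\in\{0,1\}^T\text{ and }j\in[T].$$

*In particular, $\mathrm{err}(F)\ge1/2$ for the target $f(b)=2b_1-1$.*

*The same conclusion holds for every minimizer of the empirical square or hinge loss plus any positive multiple of the cost.*

**Proof overview.** Suppose that tokens have been grown to norm about $r$, and that a further budget $K\ge1$ is spent on attention. Spent in one layer, this budget buys a score gap of order $Kr^2$. Isolating a token takes a gap of order $\log T$.

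The budget can instead be spread over $k$ layers. Each layer then multiplies a small signal by about $1+(Kr/k)^2$. The best choice of $k\le L$ gives a total amplification of $(1+Kr/L)^{\Theta(L)}$. This lets the network store the labels in a lookup table with tiny weights, indexed by the fraction of ones in the input.

Memorization is therefore the cheaper option until $Kr^2$ reaches order $\log T$. Growth costs only about $2\log r$ in a deep network, so the best choice is $r\approx\min\{\rho,\sqrt{\log T}\}$. At that point $Kr\approx D$. Sections 4 and 5 state the four bounds that make this comparison rigorous, and the appendices contain all proofs.

## 4 The cost of a sparse variable

The first statement adapts the construction of Edelman et al. by growing the tokens before attending to them.

**Proposition 4.1 (Representation).** *For every $s$-sparse $f$ and every finite $r\in[1,\rho]$, there is a network with $F=f$ and cost at most $\gamma(r)+32(\log T)/r^2+C_s$.*

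**Lemma 4.2 (Influence of one bit).** *A network of cost at most $R$ and focus $\Phi$ satisfies $|F(b)-F(b^{\oplus j})|\le e^{R+6\Phi}/T$ for all $b$ and $j$.*

**Corollary 4.3.** *Let $f$ be nonconstant and $s$-sparse. The least cost of a network with $fF\ge1$ everywhere is $\Theta(\log T)$ if $\rho=1$. It is $\log\log T+O_s(1)$ if $\rho=\infty$ and $L\ge(\log\log T)^2$.*

The additive precision in the second case is needed. Capacity is doubly exponential in the cost, so losing a constant factor would change the power of $\log T$ in $\exp(\sqrt{\log T})$.

## 5 Capacity bounds under weight decay

### 5.1 Attention amplifies memorized labels

Call $\mu(b)=\frac1{T+1}\sum_tb_t$ the *density* of $b$.

**Proposition 5.1 (Memorization).** *Let $r\in[1,\rho]$ be finite, and let $K\ge1$ with $Kr\ge100$. Consider $m$ strings whose densities lie in $[1/8,7/8]$ and differ pairwise by at least $\delta\in(0,1]$. Suppose that*

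$$m^2/\delta\le(1+Kr/L)^{L/100}.$$

*Then every $\pm1$ labeling of these strings is output exactly by a network of cost at most $\gamma(r)+C_1K$.*

### 5.2 A matching cover

Define

$$\Lambda=\prod_i(1+g_i)(1+a_i+4a_iq_ir_i^2).$$

**Proposition 5.2 (Covering).** *Consider the networks with cost at most $R$ and $\Lambda\le\Lambda_0$, and let $Z=L(1+R)\Lambda_0$. There is a set of at most $\exp(Z^C\log T)$ functions that approximates each of these networks to within $1/4$ on all of $\{0,1\}^T$.*

These two propositions determine what removing normalization does to capacity. Say that a class has *capacity exponent $X$* if the largest number of strings it shatters with margin $1$ lies between $\min\{\lfloor T/10\rfloor,e^{\Omega(X)}\}$ and $e^{O(X)}\log T$, for large $X$.

**Corollary 5.3 (Capacity with and without normalization).**

1. *Suppose every weight norm is at most a sufficiently large constant. The capacity exponent is $X=L$ for $\rho=1$, and $X=L^2$ for $\rho=\infty$.*
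2. *Suppose the cost is at most $R$. The capacity exponent is $X=R$ for $\rho=1$, and $X=e^{R/2}$ for $\rho=\infty$, at every depth $X\le L\le e^X$.*

### 5.3 Restoring the sparse bias

The lower bound arises because a budget large enough to focus one layer can be spread over many. This suggests making focus cheap in just one layer, using the logarithmic score scaling of Chiang and Cholak (2022).

**Corollary 5.4.** *If the attention scores of the second layer alone are multiplied by $\log T$, then $m_s(T,L,\rho)\le(L\log T)^{C_s}$ for all $L\ge4$ and all $\rho$.*

## 6 Conclusion and future work

Under weight decay, the sample complexity of sparse variable creation deteriorates with depth, and at logarithmic depth it is polynomial in the context length. Capacity at a fixed norm does not predict this behavior. Of the two architectures compared here, the one with far smaller capacity needs far more data.

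The results are asymptotic. We have not optimized $c$, and the lower bound exceeds $\log T$ only once $L$ passes an absolute constant. They concern global minimizers, margin error, and normalization by projection. Gradient descent and exact normalization onto a sphere need separate analyses.

Our distribution differs from the one in the experiments of Edelman et al. mainly in letting the bias vary between strings. Whether deep networks also fail under a fixed product distribution remains open.

## References

- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS 2017.
- D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL 2022.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML 2022; arXiv:2110.10090.
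- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT 2018.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL 2020.
- M. Hahn, M. Rofin. Why are sensitive functions hard for transformers? ACL 2024.
- H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML 2021.
- Y. Li et al. Sharper generalization bounds for transformer. arXiv:2603.21541, 2026.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT 2016.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML 2004.
- S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML 2020.
- M. Sakai, M. Imaizumi. Spectrum-adaptive generalization bounds for trained deep transformers. arXiv:2605.07297, 2026.
- J. Trauger, A. Tewari. Sequence length independent norm-based generalization bounds for transformers. AISTATS 2024.
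- V. Varma, R. Shah, Z. Kenton, J. Kramár, R. Kumar. Explaining grokking through circuit efficiency. arXiv:2309.02390, 2023.
- C. Yang, N. Srebro, Z. Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

## A Proofs of the influence and covering bounds

### A.1 Useful lemmas

Bernoulli's inequality gives $\gamma(r)\le2r$. Also,

$$\gamma(r)\le2\log r+3\qquad\text{if }L\ge4\log^2r.\tag{1}$$

Indeed, in this case $x=(\log r)/n\le5/4$. Hence $e^x-1\le x+x^2$, and $2nx^2\le5/2$.

**Lemma A.1 (What a budget buys).** *Every network of cost at most $R$ satisfies the following.*

- *(a) $\Phi\le R\min\{\rho,P\}^2$ and $S\le R\min\{\rho,P\}$.*
- *(b) $\Phi\le e^R$ and $S\le e^{R/2}$.*
- *(c) If $R\le2\log\rho+K$ with $K\ge1$ and $\rho<\infty$, then $\Phi\le K\rho^2$ and $S\le K\rho$.*
- *(d) If $R\le\gamma(r)+K$ with $K\ge0$, then $P\le r^{10}e^{K/2}$.*
- *(e) $\Lambda\le(1+R/(4L))^{2L}(1+2S/L)^{2L}$.*

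*Proof.* Put $A=\sum_i(a_i+g_i)$ and $Q=\sum_iq_i$. By AM–GM,

$$2A+2Q\le R,\qquad P\le\Big(1+\frac A{2L}\Big)^{2L}\le e^A.\tag{2}$$

Part (a) follows from the first inequality.

Let $A_i=\sum_{j<i}(a_j+g_j)$. Then $r_i\le\min\{\rho,e^{A_i}\}$, and the intervals $[A_i,A_i+a_i)$ are disjoint. Cauchy–Schwarz gives

$$S^2\le Q\sum_ia_ir_i^2\le Q\int_0^A\min\{\rho,e^u\}^2\,du.\tag{3}$$

Thus both $\Phi$ and $S^2$ are at most $Qe^{2A}\le Qe^{R-2Q}\le e^R$. This proves (b).

For (c), set $x=\log\rho-A$, so that $0\le Q\le x+K/2$. If $x\ge0$, both $\Phi$ and $S^2$ are at most

$$Qe^{2A}\le\rho^2(x+K/2)e^{-2x}\le K\rho^2.$$

If $x<0$, both $Q$ and $-x$ are at most $K/2$. Then $\Phi\le K\rho^2/2$, and (3) gives $S^2\le\frac K2\rho^2(\frac12+\frac K2)\le K^2\rho^2$.

For (d), (2) gives $P\le(1+\gamma(r)/(4L))^{2L}e^{K/2}\le r^{2L/n}e^{K/2}$.

For (e), note that $\Lambda\le P\prod_i(1+2r_i\sqrt{a_iq_i})^2$. Apply (2) and AM–GM. ∎

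We also use the derivative of softmax. If $\pi$ is the softmax of a score vector moving with velocity $\zeta$, then $\dot\pi_t=\pi_t(\zeta_t-\langle\pi,\zeta\rangle)$. Therefore

$$\|\dot\pi\|_1\le2\sum_t\pi_t|\zeta_t|\le2\|\zeta\|_\infty.\tag{4}$$

### A.2 Proof of Lemma 4.2

Run the network on $b$ and on $b^{\oplus j}$. At any stage, let $\Delta_t$ be the distance between the two states of token $t$. Let $\bar\Delta$ be its average over all $T+1$ positions, and let $\Delta^*=\max\{\Delta_0,\bar\Delta\}$. Initially $\Delta^*\le1/T$.

Consider the attention step of layer $i$, and put $\beta=q_ir_i^2$. For each query $\tau$, both score vectors lie in $[-\beta,\beta]^{T+1}$. Along the segment between them, every attention weight is at most $e^{2\beta}/(T+1)$. The two scores of token $t$ differ by at most $q_ir_i(\Delta_\tau+\Delta_t)$. By (4), the two attention averages differ by at most

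$$e^{2\beta}\bar\Delta+2e^{2\beta}\beta(\Delta_\tau+\bar\Delta).$$

Apply this at $\tau=0$, and also average it over $\tau$. The step multiplies $\Delta^*$ by at most

$$1+a_ie^{2\beta}(1+4\beta)\le(1+a_i)e^{6\beta}.$$

The feedforward step multiplies $\Delta^*$ by at most $1+g_i$. The output therefore changes by at most $\|w\|_2Pe^{6\Phi}/T$. Finally, $\|w\|_2\le\sqrt R\le e^{R/2}$, and $P\le e^{R/2}$ by (2). ∎

### A.3 Proof of Proposition 5.2

Layer $i$ is determined by three positively homogeneous maps:

$$x\mapsto W_OW_Vx,\qquad x\mapsto W_Q^\top W_Kx,\qquad x\mapsto W_2\mathsf{ReLU}(W_1x).$$

Their Lipschitz constants are at most $a_i$, $q_i$ and $g_i$.

**Stability.** This step follows the layerwise analysis of Edelman et al. Consider two networks that obey these same Lipschitz bounds and have input embeddings in the unit ball. Suppose that their embeddings, their readouts, and their corresponding maps on the unit ball each differ by at most $\varepsilon$. Suppose the first readout has norm at most $\sqrt R$.

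Measure the distance between sequences by the largest distance between corresponding tokens. By (4), the attention step is $(1+a_i+4a_iq_ir_i^2)$-Lipschitz on tokens of norm at most $r_i$. The feedforward step is $(1+g_i)$-Lipschitz.

Changing the maps adds an error of at most $\varepsilon r_i+2a_i\varepsilon r_i^3$ in the attention step, and at most $\varepsilon P$ in the feedforward step. Since $r_i\le P\le\Lambda_0$, these sum to at most $2\varepsilon(1+R)\Lambda_0^3$ per layer. Each error is later multiplied by at most $\Lambda_0$. The outputs thus differ by at most

$$\sqrt R\,\Lambda_0\big(\varepsilon+2L\varepsilon(1+R)\Lambda_0^3\big)+\varepsilon\Lambda_0\le4\varepsilon Z^4.$$

Take $\varepsilon=1/(32Z^4)$. We will make two perturbations of this size, for a total error of at most $1/4$.

**Step 1: few neurons.** Each of the $3L$ maps has the form

$$x\mapsto\sum_jc_j\,\xi_j\,\sigma(\langle\zeta_j,x\rangle),$$

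where $\xi_j,\zeta_j$ are unit vectors, $c_j\ge0$, and $\sigma$ is the identity or $\mathsf{ReLU}$. By Cauchy–Schwarz, $\bar c=\sum_jc_j$ is at most the product of the two Frobenius norms. It is therefore at most the corresponding $a_i$, $q_i$ or $g_i$.

We use Maurey's sampling method. Draw $N$ terms independently with probabilities $c_j/\bar c$, and give each the weight $\bar c/N$. This preserves the Lipschitz bound. By symmetrization, the expected maximum error on the unit ball is at most

$$\frac{2\bar c}N\,\mathbb E\sup_{\|x\|,\|y\|\le1}\sum_{j=1}^N\epsilon_j\langle\xi_j,y\rangle\,\sigma(\langle\zeta_j,x\rangle),$$

where the $\epsilon_j$ are independent signs.

Maurer (2016) proves that, for a $\kappa$-Lipschitz function $h$ on Euclidean space and any bounded set of tuples $(v_1,\dots,v_N)$,

$$\mathbb E\sup_v\sum_j\epsilon_jh(v_j)\le\sqrt2\,\kappa\,\mathbb E\sup_v\sum_{j,l}\epsilon_{jl}(v_j)_l.$$

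The function $(\alpha,\beta)\mapsto\alpha\sigma(\beta)$ is $\sqrt2$-Lipschitz on $[-1,1]^2$. In our case the last expectation is at most $2\sqrt N$. Some draw therefore has error at most $8\bar c/\sqrt N$, which is at most $\varepsilon$ for $N=\lceil(8Z/\varepsilon)^2\rceil$.

**Step 2: low dimension.** Let $U$ be the span of $E_0,E_1,w$ and all sampled vectors, and let $x_U$ denote the orthogonal projection of $x$ onto $U$. Each map now reads only $x_U$ and writes into $U$. The projection $\Pi_\rho$ rescales a token by a factor that depends only on its norm.

Replacing each token $x$ by $(x_U,\|x-x_U\|)$ therefore gives an equivalent network in $\mathbb R^k$, where $k=6LN+4$. Let $e_*$ be the unit vector of the added coordinate. The new positional embeddings $\tilde p_t$ are unit vectors, and

$$\sum_t\|\tilde p_t-e_*\|^2\le2\sum_t\|(p_t)_U\|^2\le2k.$$

Hence all but $2k/\varepsilon^2$ of them lie within $\varepsilon$ of $e_*$.

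**Step 3: rounding.** Replace those nearby embeddings by $e_*$. Round the remaining positional embeddings, the two token embeddings and all sampled vectors to an $\varepsilon/(3Z)$-net of the unit sphere of $\mathbb R^k$. Round each $\bar c$ down to a multiple of $\varepsilon/(3Z)$. Round $w$ to an $\varepsilon$-net of the ball of radius $\sqrt R$. This is a second perturbation of the permitted size, and it preserves the Lipschitz bounds.

The result is specified by $Z^{O(1)}$ positions and $Z^{O(1)}$ elements of nets, each net having log-size $Z^{O(1)}$. There are at most $\exp(Z^C\log T)$ such specifications. ∎

## B Constructions

Write $x[\kappa]$ for coordinate $\kappa$ of a token. In both constructions, $1=2x[E_0]+2x[E_1]$ and $b_t=2x_t[E_1]$ are available as linear functions. All other named coordinates, apart from the $p_t$, are fresh and start at zero. Unspecified matrices are zero, so unused steps are free and act as the identity.

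Adding $\lambda\,\mathsf{ReLU}(x[\kappa])$ to a coordinate takes two matrices with a single entry $\sqrt\lambda$, and costs $2\lambda$. The same holds for a score $\lambda x_\tau[\kappa]x_t[\kappa']$. To *grow* a nonnegative coordinate $u$ by the factor $r$, apply

$$x[u]\leftarrow x[u]+(r^{1/n}-1)\,\mathsf{ReLU}(x[u])$$

in $n$ consecutive layers. This costs $\gamma(r)$. We bound all other matrix norms by the sum of absolute entries.

### B.1 Proof of Proposition 4.1

Let $f$ depend only on the positions $I=\{i_1,\dots,i_s\}$. The first feedforward step writes

$$x[u]=\tfrac12\mathsf{ReLU}\Big(\sum_{t\in I\cup\{0\}}x[p_t]\Big),\qquad x[v_j]=\tfrac12\mathsf{ReLU}\big(x[p_{i_j}]-x[E_0]\big)\quad(j\le s).$$

Thus $x[u]=1/4$ on $I\cup\{0\}$, and it is zero elsewhere. Likewise $x[v_j]=b_{i_j}/4$ at position $i_j$, and it is zero elsewhere. Now grow $u$ by the factor $r$. This one coordinate will serve as both query and key, so growth is paid for only once.

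The next attention step uses the score $16r^{-2}(\log T)\,x_\tau[u]x_t[u]$, which costs $32(\log T)/r^2$. Its value map is the projection onto the coordinates $v_1,\dots,v_s$. For every input, token $0$ gives each position of $I$ the weight

$$\pi=\frac T{(s+1)T+T-s}\ge\frac1{s+2}.$$

After this step, $x_0[v_j]=\pi b_{i_j}/4$.

For a pattern $\omega\in\{0,1\}^s$, the indicator of $b_I=\omega$ is $\mathsf{ReLU}(1-\sum_j|\omega_j-b_{i_j}|)$. Its argument is a linear function of $x_0$ with coefficients $O_s(1)$. The feedforward step uses these $2^s$ neurons to write $x_0[z]=f(b)/4$, and the readout is $4x_0[z]$.

Before the attention step, every token has squared norm at most $\frac12+\frac{r^2}{16}+\frac18\le\rho^2$. Token $0$ obeys this bound to the end, and the other tokens are not read again. So normalization does not affect the output. The construction uses $n+2\le L$ layers, and the costs not listed above total $O_s(1)$. ∎

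### B.2 Proof of Proposition 5.1

Let the strings have densities $\mu_i$ and labels $y_i$. Put

$$k=\min\{n,\lfloor Kr/100\rfloor\},\qquad\alpha=K/k,\qquad h=\alpha r/4\ge25.$$

We first check that

$$h^k\ge(1+Kr/L)^{L/100}\ge m^2/\delta.\tag{5}$$

If $k=n$, use $k\ge L/5$ and $h^2\ge1+4h\ge1+Kr/L$. Otherwise $k\ge Kr/200$, so $h^k\ge e^{Kr/100}$, which also suffices.

**The amplifier.** For $\mu\in[1/8,7/8]$, define

$$\pi_\mu(v)=\frac{\mu e^v}{\mu e^v+1-\mu},\qquad\varphi_\mu(z)=z+h\big(\pi_\mu(hz)-\mu\big).$$

The map $\varphi_\mu$ is an increasing bijection of $\mathbb R$ that fixes $0$. For $|v|\le1$,

$$\pi_\mu'(v)=\pi_\mu(v)(1-\pi_\mu(v))\ge\mu(1-\mu)/e\ge1/25.$$

Since $h\ge25$, it follows that $|\varphi_\mu(z)|\ge\min\{h|z|,1\}$.

Let $z_i$ be the preimage of $y_i/4$ under the $k$-th iterate of $\varphi_{\mu_i}$. All iterates along the way lie in $[-1/4,1/4]$, and (5) gives

$$|z_i|\le h^{-k}/4\le\delta/(4m^2).\tag{6}$$

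**The lookup table.** The first attention step is uniform and writes $\mu(b)/4$ into a fresh coordinate of every token. The first feedforward step writes $x_t[u]=b_t/4$. With $\mu=\mu(b)$, it also writes

$$x_t[z]=\sum_{i=1}^m\frac{mz_i}\delta\left[\mathsf{ReLU}\Big(\frac{\mu-\mu_i+\delta}m\Big)-2\,\mathsf{ReLU}\Big(\frac{\mu-\mu_i}m\Big)+\mathsf{ReLU}\Big(\frac{\mu-\mu_i-\delta}m\Big)\right].$$

The $i$-th summand equals $z_i$ at $\mu=\mu_i$ and vanishes when $|\mu-\mu_i|\ge\delta$. So on the $i$-th string, every token holds $x[z]=z_i$.

This step uses $3m+1\le d$ neurons, because distinct densities force $m\le T$. The absolute input weights sum to $O(1)$. By (6), so do the absolute output weights. The first layer therefore costs $O(1)$.

**Amplification.** Grow $u$ by the factor $r$, so that $x_t[u]=rb_t/4$. One uniform attention step then writes the mean $x[\bar u]=r\mu/4$ into every token, at cost $2$.

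Each of the next $k$ layers uses the score $\alpha x_\tau[z]x_t[u]$. It adds to $x_\tau[z]$ the attention average of $\alpha(x_t[u]-x_t[\bar u])$. Each such layer costs at most $7\alpha$, so together they cost at most $7K$.

If all tokens hold the value $z$, the score of token $t$ is $hzb_t$. The ones then receive total attention $\pi_\mu(hz)$, so the layer replaces $z$ by $\varphi_\mu(z)$ in every token. On the $i$-th string the final value is $y_i/4$, and the readout $4x_0[z]$ returns $y_i$.

On these strings, every token has squared norm at most $\frac12+\frac2{16}+\frac{2r^2}{16}\le\rho^2$ throughout. So normalization is never active. The construction uses $n+k+2\le L$ layers, and its total cost is at most $\gamma(r)+7K+O(1)$. ∎

## C Proofs of the sample complexity bounds

Call the architecture *deep* if $L\ge(\log\log T)^2$, and *shallow* otherwise. In the deep case, (1) applies to every $r\le\sqrt{\log T}$.

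### C.1 Proof of Theorem 3.2

We will choose $r$ and $K$ for Proposition 5.1 so that two conditions hold:

- **(i)** Every network of cost at most $R:=\gamma(r)+C_1K$ has $R+6\Phi\le\frac12\log T$.
- **(ii)** $(1+Kr/L)^{L/100}\ge\Psi^{5c}$ for an absolute constant $c\in(0,1/3]$.

**Deep case.** Let $C_2=C_1+3$ and $\eta^2=e^{-C_2}/28$. Set

$$r=\min\{\rho,\eta\sqrt{\log T}\},\qquad K=\eta^2(\log T)/r^2\ge1.$$

By (1), $R\le2\log r+C_2K\le\log\log T+C_2\eta^2\log T$.

If $r=\rho$, Lemma A.1(c) gives $\Phi\le C_2\eta^2\log T$. Otherwise $K=1$, and Lemma A.1(b) gives $\Phi\le e^{C_2}\eta^2\log T$. In both cases $R+6\Phi\le\log\log T+\frac14\log T$, which proves (i).

For (ii), note that $Kr\ge\eta^2D$, and use $1+\eta^2x\ge(1+x)^{\eta^2}$ for $x\ge0$.

**Shallow case.** Let $\lambda=(\log T)^{1/30}$.

If $\rho\le\lambda$, take $(r,K)=(1,\lambda)$. Then $R=O(\lambda)$, and Lemma A.1(a) gives $\Phi=O(\lambda^3)$. If $\rho>\lambda$, take $(r,K)=(\lambda,1)$. Again $R=O(\lambda)$, and parts (a) and (d) give $\Phi=O(\lambda^{21})$. This proves (i).

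For (ii), note that $1+\lambda/L\ge(\log T)^{1/31}\ge(1+D/L)^{1/31}$.

In both the deep and the shallow case, $Kr\ge100$ for large $T$.

**The sample.** Let $M=\Psi^c$ and $\delta=M^{-3}$. Since $\Psi\le e^D\le T$, we have $\delta\ge1/T$. Under $\mathcal D$, for every integer $k$ between $0$ and $T-1$,

$$\Pr\Big[\sum_{t\ge2}b_t=k\Big]\le2\int_0^1\binom{T-1}k\theta^k(1-\theta)^{T-1-k}\,d\theta=\frac2T.$$

The same bound holds after adding the independent bit $b_1$. Two independent densities are therefore within $\delta$ of each other with probability at most $(2\delta(T+1)+1)\cdot2/T\le10\delta$. By Hoeffding's inequality, a density falls outside $[1/8,7/8]$ with probability $e^{-\Omega(T)}$.

So for $m\le M$, with probability at least $1-6/M$, all densities lie in $[1/8,7/8]$ and are $\delta$-separated. We have $m^2/\delta\le M^5$. By (ii) and Proposition 5.1, every labeling is then output exactly at cost at most $R$.

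Every minimum-cost interpolant thus has cost at most $R$. So does every minimizer of a penalized square or hinge loss, because the memorizing network has zero loss. Condition (i) and Lemma 4.2 give $|F(b)-F(b^{\oplus j})|\le T^{-1/2}$.

Finally, $b$ and $b^{\oplus1}$ are equally likely under $\mathcal D$, and the target $2b_1-1$ gives them opposite labels. At most one of them is classified with margin $1/2$. Hence $\mathrm{err}(F)\ge1/2$. ∎

### C.2 Proof of Theorem 3.1

Since $\Psi\ge1+D\to\infty$, the lower bound follows from Theorem 3.2. In the rest of this proof, implied constants may depend on $s$.

Let $r=\min\{\rho,\sqrt{\log T}\}$ and $K=(\log T)/r^2\ge1$, so that $Kr=D$. By Proposition 4.1, every minimum-cost interpolant has cost at most

$$R=\gamma(r)+O(K)=O(D).$$

We bound the gain of any network of this cost. Note that either $r=\rho$ or $K=1$.

- *Deep case.* By (1), $R\le2\log r+O(K)$. Apply Lemma A.1(c) if $r=\rho$, and Lemma A.1(b) if $K=1$. Either way, $S=O(Kr)=O(D)$.
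- *Shallow case.* Apply Lemma A.1(a), together with (d) if $K=1$. This gives $S\le(\log T)^6$. Here we also have $1+D/L\ge(\log T)^{1/3}$.

In both cases $1+2S/L\le(1+D/L)^{O(1)}$, so Lemma A.1(e) gives $\Lambda\le\Psi^{O(1)}$.

The other factors in Proposition 5.2 are also polynomial in $\Psi$. We have $R=O(\Psi)$ and $\log T\le D^2\le\Psi^2$. From $\Psi\ge2^{\min\{L,D\}}$ and $L\le e^D$ we get $L\le\Psi^2$. So the networks of cost at most $R$ have a $1/4$-cover $\mathcal C$ with $\log|\mathcal C|\le\Psi^{O(1)}$.

Call $\hat F\in\mathcal C$ *bad* if $\Pr[f\hat F<3/4]>0.1$. The probability that some bad function has margin at least $3/4$ on all $m$ examples is at most $|\mathcal C|e^{-m/10}$. This is at most $0.1$ once $m\ge10\log(10|\mathcal C|)$.

Outside this event, let $F$ be any minimum-cost interpolant. Its approximation $\hat F$ has margin at least $3/4$ on the sample, so $\hat F$ is not bad. Hence $\mathrm{err}(F)\le\Pr[f\hat F<3/4]\le0.1$. ∎

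### C.3 Proofs of the corollaries

*Proof of Corollary 4.3.* Some bit flip changes $F$ by at least $2$, so Lemma 4.2 gives $R+6\Phi\ge\log T$. For $\rho=1$, Lemma A.1(a) then gives $R\ge(\log T)/7$. For $\rho=\infty$, Lemma A.1(b) gives $7e^R\ge\log T$.

The upper bounds follow from Proposition 4.1. Take $r=1$ in the first case. Take $r=\sqrt{\log T}$ in the second, and apply (1). ∎

*Proof of Corollary 5.3.* Shattering $m$ strings with margin $1$ forces every $1/4$-cover to have at least $2^m$ elements. The upper bounds therefore follow from Proposition 5.2 and Lemma A.1(e). We use $S\le R$ for $\rho=1$ and $S\le e^{R/2}$ for $\rho=\infty$, with $R=O(L)$ in part 1.

For the lower bounds, if $m\le T/10$, there are $m$ strings with $1/(4m)$-separated densities in $[1/8,7/8]$. Proposition 5.1 shatters them whenever $4m^3\le(1+Kr/L)^{L/100}$.

For part 1, take $(r,K)=(1,100n)$ if $\rho=1$, and $(r,K)=(2^n,1)$ if $\rho=\infty$. Every matrix in the construction then has norm $O(1)$.

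For part 2, take $(r,K)=(1,R/C_1)$ if $\rho=1$. If $\rho=\infty$, take $(r,K)=(e^{(R-C_1-3)/2},1)$, whose cost is at most $R$ by (1). ∎

*Proof of Corollary 5.4.* Use the construction of Proposition 4.1 with $r=1$ and no growth layers. Its attention step is then in layer 2, and with the scaled scores its cost is $O_s(1)$.

A scaled network of cost $O_s(1)$ equals an ordinary network in which $W_Q$ and $W_K$ of layer 2 have been multiplied by $\sqrt{\log T}$. That network has cost $O_s(\log T)$ and $P=O_s(1)$. Only the layer-2 factor of $\Lambda$ is affected by the scaling, so $\Lambda=O_s(\log T)$. Proposition 5.2 gives a cover of log-size $(L\log T)^{O_s(1)}$, and the union bound in Section C.2 completes the proof. ∎
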